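# Which summable linear filters admit widely orthant dependence?

Claude

*Autonomous unpublished manuscript*

## Public summary

- We determine every summable filter that turns some i.i.d. sequence, with a continuous law and finite mean, into a widely orthant dependent (WOD) process.
- For such innovations, an AR(1) process is never WOD. A causal AR(2) process can be WOD exactly when its characteristic roots are complex with argument an irrational multiple of $\pi$.
- An MA(2) filter that was fitted to real data to illustrate WOD kernel density estimation gives a WOD process exactly when such innovations are bounded.

**Abstract:** Consider a linear process with an absolutely summable filter and i.i.d. innovations that have a continuous distribution and a finite mean. We prove that the innovation law can be chosen to make the process WOD if and only if one of two conditions holds. Either the sign pattern of the filter is unbordered, or one coefficient is opposite in sign to all the other nonzero coefficients and at least as large as their sum in absolute value. The second condition has one exception: exact balance on a finite sum-free set of lags. The necessity proof assumes no regularity of the tails. We also give exact criteria for several innovation families and identify the filters that allow subexponential dominating coefficients.

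**Keywords:** widely orthant dependent; linear process; unbordered word; sum-free set; kernel density estimation

**2020 Mathematics Subject Classification:** 60E15; 60G10; 62M10

## 1 Introduction

Wang et al. [1] introduced WOD random variables as an extension of negatively orthant dependent (NOD) variables [2] and extended negatively dependent variables [3]. Many limit theorems now assume WOD, including results on regression [4], density and hazard estimation [5], and precise large deviations [6]. The usual examples are negatively dependent or are built from copulas.

Less is known about the standard time series models. Joag-Dev and Proschan [7] proved that Gaussian vectors with nonpositive correlations are negatively associated, and hence NOD. Došlá and Anděl [8] studied linear processes with nonpositive autocorrelations. Extremes of moving averages were treated by Davis and Resnick [9, 10] for regularly varying and bounded noise, and by Rootzén [11] for Weibull-type noise. Das et al. [12] and Zhang et al. [13] obtained joint tail asymptotics for linear transforms under regularly varying and exponential tails, respectively. These extreme value results are asymptotic and assume a particular type of tail, whereas WOD requires a bound that is uniform over all thresholds.

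Recently, Wang, Wu and Tang [14] studied the kernel density estimator for stationary WOD samples. Their real data analysis fits a Gaussian MA(2) model with a positive correlation and proposes WOD as a description of it. Such a Gaussian process is not WOD. This leads to the question: *can another innovation law make this model WOD, and for which linear filters is that possible?*

We answer this for all absolutely summable filters, with innovations that have a continuous law and a finite mean (Theorem 4.1). To our knowledge, no such classification has been given. Two mechanisms produce WOD. With bounded innovations, conflicting signs prevent two observations from being extreme together. With exponential-type innovations, one dominant coefficient makes separate extremes at least as likely as shared ones, up to a constant. We show that these two mechanisms account for every possible filter.

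Throughout, $C$ and $c$ denote positive constants that may change between occurrences, $x^\pm=\max(\pm x,0)$, and $\operatorname{null}M$ is the dimension of the kernel of a matrix $M$. Section 2 gives the definitions and two lemmas. Section 3 proves the orthant inequalities and the necessary conditions, and Section 4 gives the classification. Section 5 treats standard models, and Section 6 returns to the model in [14].

## 2 Preliminaries

**Definition 2.1.** For a strictly stationary sequence $\{X_t\}$, let $g(n)\in[1,\infty]$ be the smallest constant such that, for all real $x_1,\dots,x_n$,

$$P(X_t>x_t,\ 1\le t\le n)\le g(n)\prod_{t=1}^nP(X_t>x_t),$$

$$P(X_t\le x_t,\ 1\le t\le n)\le g(n)\prod_{t=1}^nP(X_t\le x_t).$$

The sequence is WOD if $g(n)<\infty$ for every $n$, and NOD if $g\equiv1$.

We study the linear process

$$X_t=\sum_{j\in\mathbb Z}a_jZ_{t-j}\tag{1}$$

under the following assumptions, which hold throughout.

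**H1** The filter $a=(a_j)$ is real and nonzero, and $\sum_j|a_j|<\infty$.

**H2** The $Z_s$ are independent copies of a variable $Z$ that has a continuous distribution function and satisfies $E|Z|<\infty$.

The law of $X_0$ is then continuous. Shifting the filter or multiplying it by a nonzero constant does not change $g$. Replacing $Z$ by $-Z$ exchanges upper and lower orthants. We write $\gamma_\ell=\sum_ja_ja_{j+\ell}$.

**Definition 2.2.** (i) The filter is *unbordered* if, for every $\ell\ge1$, either all the products $a_ja_{j+\ell}$ vanish or at least one of them is negative.

(ii) The filter is *peaked* if, after a shift and multiplication by a constant,

$$a_0=1,\qquad a_j=-b_j\le0\quad(j\ne0),\qquad\sum_{j\ne0}b_j\le1.\tag{2}$$

We then put $b_0=0$ and $J=\{j:b_j>0\}$.

(iii) A peaked filter is *critical* if $J$ is finite and $\sum_jb_j=1$. It is *exceptional* if, in addition, $J$ is sum-free, that is, $i+i'\notin J$ for all $i,i'\in J$, including $i=i'$.

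**Remark 2.1.** If the nonzero coefficients are exactly $a_0,\dots,a_q$, condition (i) says that no nonempty proper prefix of the word of signs is also a suffix. These are the unbordered, or bifix-free, words [15].

**Remark 2.2.** Continuity in H2 excludes a trivial case. With finitely many nonzero coefficients and finitely many innovation values, all nonzero marginal tail probabilities are bounded below, so WOD is automatic.

The first lemma is standard; see [1, 4].

**Lemma 2.1.** Let $\{X_t\}$ be WOD and let $S$ be a subset of $n$ consecutive integers. If the functions $\phi_t\ge0$ are all nondecreasing or all nonincreasing, then

$$E\prod_{t\in S}\phi_t(X_t)\le g(n)\prod_{t\in S}E\phi_t(X_t).$$

**Proof.** Write $\phi_t(x)=\int_0^\infty 1\{\phi_t(x)>u\}\,du$ and apply Definition 2.1 to the level sets, which are half-lines. ∎

We also use a consequence of Jensen's inequality. If $(c_j)$ is summable, $|c_j|\le\lambda$, $\lambda>0$ and $Ee^{\lambda|Z|}<\infty$, then

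$$E\exp\Big(\sum_j|c_jZ_j|\Big)\le\big(Ee^{\lambda|Z|}\big)^{\sum_j|c_j|/\lambda}<\infty.\tag{3}$$

The next lemma is needed only for critical filters.

**Lemma 2.2.** Let $J\subset\mathbb Z\setminus\{0\}$ be finite and not sum-free, and let $b_j\neq0$ exactly when $j\in J$. For finite $K\subset\mathbb Z$, put $N(K)=(K+J)\cap(K+J-J)$. There is a constant $r(J)>0$ such that, for every $K$,

$$\operatorname{null}\,(b_{t-s})_{t\in N(K),\,s\in K}\le r(J)\big(|N(K)|-|K|\big).$$

**Proof.** Fix $i,i'\in J$ with $i+i'\in J$. Both $K+i$ and $K+i'$ lie in $N(K)$. Put

$$e=|N(K)|-|K|,\qquad D=J-i,\qquad w=\max_{d\in D}|d|\ge1,$$

$$F=\big((K+D)\cap(K-D)\big)\setminus K,\qquad M=(b_{i+t-s})_{t,s\in K}.$$

The matrix $M$ consists of the rows indexed by $K+i$. It therefore suffices to prove

$$|F|\le(|J|+1)e,\qquad \operatorname{null}M\le(w^2+8w+1)|F|.\tag{4}$$

*Step 1: the size of $F$.* Let $K'=K+i'-i$. Then
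$$|K\setminus K'|=|(K+i')\setminus(K+i)|\le e.$$
For $x\in F$, choose $d\in D$ with $x+d\in K$. At most $|J|e$ points $x$ have $x+d\in K\setminus K'$. For any other $x$, we have
$$(x+i)+(d+i)\in K+i+i'\subset K+J.$$
Also $x+i\in K+J$ and $x\notin K$. Thus $x+i\in N(K)\setminus(K+i)$, which leaves at most $e$ further points. This proves the first bound in (4).

*Step 2: closed walks.* Draw an edge $s\to s+d$ whenever $s,s+d\in K$ and $d\in D\setminus\{0\}$. Let $Q$ be the vertex set of a nontrivial closed walk, and let $\Sigma$ be the set of its steps. Since $\Sigma$ contains both signs, the sums of its elements form a group $\kappa\mathbb Z$ with $1\le\kappa\le w$. We need two facts.

(a) In an interval of at least $2w$ integers, any two points congruent modulo $\kappa$ can be joined by steps from $\Sigma$ without leaving the interval.

To see this, write the difference of the two points as a sum of steps. While steps of both signs remain, one of any two opposite steps stays inside the interval. Once only one sign remains, the walk moves monotonically to its target.

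(b) If $\operatorname{dist}(Q,F)>3w$, then $Q+v\subset K$ for all $v\in\kappa\mathbb Z\cap[-2w,2w]$.

First suppose only that $\operatorname{dist}(Q,F)>w$, and let $d'\in\Sigma$. If $s\to s+d$ is an edge of the walk and $s+d+d'\in K$, then $s+d'$ belongs to $(K+D)\cap(K-D)$. It is not in $F$, so it is in $K$. Some vertex $s$ of the walk satisfies $s+d'\in K$, and going backwards around the walk gives $Q+d'\subset K$. This translate carries a closed walk with the same steps. Iterating along a path from $0$ to $v$ inside $[-2w,2w]$, supplied by (a), proves (b).

*Step 3: the nullity.* Delete from $\mathbb Z$ all points within distance $3w$ of $F$, and then all remaining maximal intervals with fewer than $2w$ points. At most $(8w+1)|F|$ integers are deleted. Removing the corresponding rows and columns of $M$ lowers the nullity by at most this number.

At most $|F|$ of the surviving intervals are bounded, and no edge joins two different surviving intervals. The reduced matrix is block triangular with respect to the strongly connected components of the reduced graph. Its nullity is thus at most the sum of the nullities of the diagonal blocks. A one-point component has the nonzero block $b_i$.

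Let $Q$ be a larger component, lying in a surviving interval $I$. It is the vertex set of a closed walk. Let $\kappa$ be as in Step 2, and let $L$ be the residue class modulo $\kappa$ that contains $Q$. Consecutive points of $Q$ are at most $w$ apart, so (b) gives
$$L\cap I'\subset K,\qquad\text{where }I'=[\min Q-2w,\ \max Q+2w].$$
The interval $I\cap I'$ has at least $2w$ points. By (a), $L\cap I\cap I'$ is strongly connected, so it equals $Q$. Hence neither $\max Q+\kappa$ nor $\min Q-\kappa$ lies in $I$. It follows that $I$ is bounded and $Q=L\cap I$.

Every such component meets the first $w$ points of $I$, so $I$ contains at most $w$ of them. Each of their blocks is a Toeplitz matrix with a nonzero main diagonal and at most $w$ subdiagonals. Its lowest nonzero diagonal yields a nonsingular triangular minor, which shows that its nullity is at most $w$. These blocks contribute at most $w^2|F|$ in total, and (4) follows. ∎

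## 3 Orthant inequalities and exponential moments

We first prove the two sufficient conditions.

**Proposition 3.1.** If $a$ is unbordered and $Z$ is bounded, then $\{X_t\}$ is WOD. If, in addition, $a$ has finite support, then $g(n)\le C^n$.

**Proof.** Let $[z_-,z_+]$ be the convex hull of the support of $Z$. The upper endpoint of the support of $X_0$ is $x^*=\sum_j\max(a_jz_-,a_jz_+)$. If $a_ja_{j+\ell}<0$, one innovation enters $X_t$ and $X_{t+\ell}$ with opposite signs. Therefore

$$X_t+X_{t+\ell}\le2x^*-\min(|a_j|,|a_{j+\ell}|)(z_+-z_-).$$

Fix $n$. There is $\delta>0$ such that any two of $X_1,\dots,X_n$ either involve disjoint sets of innovations or have sum at most $2x^*-2\delta$.

Given thresholds $x_t$, let $S=\{t:x_t\ge x^*-\delta\}$. Either the event $\{X_t>x_t,\ t\in S\}$ has probability zero, or the $X_t$ with $t\in S$ involve disjoint sets of innovations and are independent. With $p=P(X_0>x^*-\delta)>0$, both cases give

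$$P(X_t>x_t,\ 1\le t\le n)\le\prod_{t\in S}P(X_t>x_t)\le p^{-n}\prod_{t=1}^nP(X_t>x_t).$$

For lower orthants, use $-Z$. For a filter with finite support, $\delta$ can be chosen independently of $n$. ∎

**Proposition 3.2.** Let $a$ be peaked and not exceptional. Let $r\ge0$, with $r\ge r(J)$ if $a$ is critical. Suppose that $Z$ has a density $f_Z$ satisfying

$$c(1+|z|)^re^{-|z|}\le f_Z(z)\le C(1+|z|)^re^{-|z|},\qquad z\in\mathbb R.\tag{5}$$

Then $\{X_t\}$ is WOD.

**Proof.** Use the normalization (2). Since $X_0-Z_0$ is independent of $Z_0$, we have $P(X_0>x)\ge c(1+x)^re^{-x}$ for $x\ge0$. A negative threshold can be discarded at the cost of a factor $1/P(X_0>0)$, and $-Z$ also satisfies (5). It is therefore enough to prove, for each finite $S$ and all $x\in[0,\infty)^S$, that

$$P(X_t>x_t,\ t\in S)\le C\prod_{t\in S}(1+x_t)^re^{-x_t}.\tag{6}$$

Constants in this proof may depend on $S$, but not on $x$.

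*Step 1: a decomposition.* The numbers $d_s=\sum_{t\in S}a_{t-s}$ are summable and lie in $[-1,1]$. Put

$$O=\{s:d_s=1\}=\{s\in S:(s+J)\cap S=\emptyset\},$$

$$H=\{s:d_s=-1\},\qquad U=O\cup H.$$

The set $H$ is empty unless $a$ is critical, in which case $H=\{s\notin S:s+J\subset S\}$. Write

$$(X_t)_{t\in S}=AY+W,$$

where $Y_s=d_sZ_s$ and $A_{ts}=d_sa_{t-s}$ for $s\in U$, and $W$ collects the remaining innovations.

A column of $A$ with $s\in O$ is the unit vector at $s$. A column with $s\in H$ has entries $b_{t-s}$. Thus $A$ is nonnegative and each of its columns sums to one.

The vector $W$ is independent of $Y$ and has all moments. Moreover, $\sum_tW_t=\sum_{s\notin U}d_sZ_s$ and $\sup_{s\notin U}|d_s|<1$. By (3) and Hölder's inequality,

$$E\big[e^{\sum_tW_t}(1+\|W\|_1)^q\big]<\infty\qquad\text{for every }q\ge0.\tag{7}$$

*Step 2: integration.* Condition on $W=v$, and put

$$\rho=1+\|v\|_1,\qquad\Delta(y)=\|Ay+v-x\|_1+\sum_{s\in U}y_s^-,$$

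$$m_s=\min\{1+x_t:A_{ts}>0\}.$$

If $Ay+v>x$ coordinatewise, the column sums give

$$\|y\|_1=\sum_t(Ay)_t+2\sum_sy_s^-\ge\sum_tx_t-\sum_tv_t+\Delta(y).\tag{8}$$

For every $y$, we have $A_{ts}y_s^+\le x_t+|v_t|+\Delta(y)$ and $y_s^-\le\Delta(y)$. Hence

$$1+|y_s|\le C\rho\,m_s(1+\Delta(y)).\tag{9}$$

Let $B\subset U$ index linearly independent columns of $A$, and let $u\ge1$. On the set $\{\Delta\le u\}$, the coordinates outside $B$ are restricted by (9). Once these are fixed, the coordinates in $B$ range over a set of diameter at most $Cu$. Therefore

$$\operatorname{vol}\{\Delta\le u\}\le C(\rho u)^{|U|}\prod_{s\in U\setminus B}m_s.$$

Bound the density of $Y$ by (5), (8) and (9), and sum over the shells $\{u-1\le\Delta<u\}$, $u=1,2,\dots$. Averaging over $W$ with (7) gives

$$P(X_t>x_t,\ t\in S)\le Ce^{-\sum_tx_t}\prod_{s\in U}m_s^r\prod_{s\in U\setminus B}m_s.\tag{10}$$

For $s\in O$ we have $m_s=1+x_s$. If $H$ is empty, the choice $B=O$ proves (6).

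*Step 3: critical filters.* Start from $B=O$ and inspect the elements of $H$ in nonincreasing order of $m_s$. Add each element whose column preserves linear independence. For $L\ge1$, let $K=\{s\in H:m_s>L\}$. The columns indexed by $O$ are unit vectors, so

$$|K\setminus B|=\operatorname{null}\,(b_{t-s})_{t\in S\setminus O,\ s\in K}.$$

Every $t\in N(K)$ lies in $K+J\subset S$ and satisfies $1+x_t>L$. Also $t+J$ meets $S$, so $t\notin O$. Deleting rows cannot decrease nullity, and Lemma 2.2 yields

$$r|K|+|K\setminus B|\le r|N(K)|\le r\,\big|\{t\in S\setminus O:1+x_t>L\}\big|.$$

Integrate against $dL/L$ over $(1,\infty)$ and exponentiate. This gives

$$\prod_{s\in H}m_s^r\prod_{s\in H\setminus B}m_s\le\prod_{t\in S\setminus O}(1+x_t)^r.$$

Together with (10), this proves (6). ∎

We now turn to necessity. The starting point is that one large innovation affects several observations.

**Lemma 3.1.** Let $\{X_t\}$ be WOD. Let $T$ be a finite set of $k\ge2$ indices at which the $a_j$ are nonzero and have the same sign. There are constants $R$ and $C$ such that every nondecreasing $\phi:[0,\infty)\to[0,\infty)$ satisfies

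$$E\prod_{j\in T}\phi\big((|a_jZ|-R)^+\big)\le C\big(E\phi(|X_0|)\big)^k.\tag{11}$$

In particular, $Z$ has moments of all orders.

**Proof.** We may take $a_j>0$ on $T$. The variables $X_j-a_jZ_0$, $j\in T$, are jointly independent of $Z_0$. Choose $R$ so that they all lie in $[-R,R]$ with probability at least $1/2$.

On this event, $(a_j|Z_0|-R)^+$ is at most $X_j^+$ when $Z_0\ge0$, and at most $X_j^-$ when $Z_0<0$. Applying Lemma 2.1 to $\phi(x^+)$ and to $\phi(x^-)$ gives (11).

If $p\ge1$ and $E|Z|^p<\infty$, then $E|X_0|^p<\infty$ by Minkowski's inequality. Taking $\phi(x)=x^p$ in (11) gives $E|Z|^{kp}<\infty$. Iterate, starting from $p=1$. ∎

The next lemma removes any need for regular tails. It uses truncated weights with concave logarithm, a familiar device for heavy tails (compare [16]), together with a continuity argument.

**Lemma 3.2.** In Lemma 3.1, suppose also that $\max_j|a_j|=1$ and $\sum_{j\in T}|a_j|\ge1$. If $\lambda\ge0$ and $Ee^{\lambda|Z|}<\infty$, then $Ee^{(\lambda+\varepsilon)|Z|}<\infty$ for some $\varepsilon>0$.

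**Proof.** We may assume that $Z$ is unbounded. Let $\psi_0(x)=e^{\lambda x}$ if $\lambda>0$, and $\psi_0(x)=1+x$ if $\lambda=0$. For $0<\varepsilon\le1$ and $z\ge0$, define

$$\psi(x)=\psi_0(x)e^{\varepsilon\min(x,z)},\qquad x\ge0.$$

The function $\log\psi$ is increasing and concave, and it vanishes at zero. Hence

$$\psi(x+x')\le\psi(x)\psi(x'),\qquad\prod_{j\in T}\psi(|a_j|x)\ge\psi(x).\tag{12}$$

Convexity of $\psi_0$ and the bounds $e^u-1\le ue^u$ and $x\le C\psi_0(x)$ also give

$$\psi(\theta x)-1\le C\theta\psi(x),\qquad0\le\theta\le1.\tag{13}$$

For $y>0$, put

$$y_1=y\sum_j|a_j|+1,\qquad y_2=\frac{y_1+R}{\min_{j\in T}|a_j|}>y,$$

$$\eta(z)=E[\psi(|Z|);\,|Z|>y].$$

Take $\varepsilon$ so small that $e^{\varepsilon y_2}\le2$. All constants below are independent of $y$, $\varepsilon$ and $z$. We claim that

$$\eta(z)\le2\eta(0)+C\eta(z)^2\qquad\text{whenever }\eta(z)\le1.\tag{14}$$

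Suppose that $\eta(z)\le1$. Then $E\psi(|Z|)\le2E\psi_0(|Z|)+1\le C$. Define

$$\xi_j=|a_jZ_{-j}|,\qquad \xi_j'=\xi_j1\{|Z_{-j}|\le y\},$$

$$\Pi=\prod_j\psi(\xi_j),\qquad\Pi'=\prod_j\psi(\xi_j').$$

By (13), the means $u_j=E\psi(\xi_j)$ and $u_j'=E\psi(\xi_j')$ satisfy

$$1\le u_j'\le u_j\le1+C|a_j|,\qquad u_j-u_j'\le C|a_j|\eta(z).$$

If $|X_0|>y_1$, then $\sum_j(\xi_j-\xi_j')>1$. By (12), this implies $\Pi/\Pi'\ge\psi_0(1)>1$, and so $\psi(|X_0|)\le\Pi\le C(\Pi-\Pi')$. Therefore

$$E[\psi(|X_0|);\,|X_0|>y_1]\le C\Big(\prod_ju_j-\prod_ju_j'\Big)\le C\eta(z).$$

Now apply (11) with $\phi(x)=\psi(x)1\{x>y_1\}$. Using (12) and $\psi(R)\le C$, we obtain

$$E[\psi(|Z|);\,|Z|>y_2]\le C\eta(z)^k\le C\eta(z)^2.$$

The range $y<|Z|\le y_2$ contributes at most $2\eta(0)$ to $\eta(z)$. This proves (14).

The number $\eta(0)=E[\psi_0(|Z|);|Z|>y]$ is positive, does not depend on $\varepsilon$, and tends to zero as $y\to\infty$. Choose $y$ so that $3\eta(0)\le1$ and $9C\eta(0)<1$, with $C$ from (14), and then choose $\varepsilon$.

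By (14), $\eta$ never takes the value $3\eta(0)$. Since $\eta$ is continuous, $\eta(z)<3\eta(0)$ for all $z$. Monotone convergence as $z\to\infty$ completes the proof. ∎

**Proposition 3.3.** Let $\{X_t\}$ be WOD. Suppose that $a$ is not peaked, or that it is exceptional with $|J|\ge2$. Then $Ee^{\lambda|Z|}<\infty$ for every $\lambda>0$.

**Proof.** Normalize so that $a_0=1=\max_j|a_j|$.

Suppose first that $a$ is not peaked. Then either there is a second positive coefficient, or the negative coefficients have total absolute value greater than one. In both cases there is a set $T$ as in Lemma 3.1 with $\sigma=\sum_{j\in T}|a_j|>1$.

Lemma 3.2 with $\lambda=0$ gives one finite exponential moment. Whenever $Ee^{\lambda|Z|}<\infty$, inequality (3) gives $Ee^{\lambda|X_0|}<\infty$, and (11) then gives $Ee^{\sigma\lambda|Z|}<\infty$. Iteration proves the assertion.

Next let $a$ be exceptional with $k=|J|\ge2$. Put $\lambda^*=\sup\{\lambda:Ee^{\lambda|Z|}<\infty\}$, and suppose that $\lambda^*<\infty$. Lemma 3.2 with $T=J$ shows that $\lambda^*>0$ and $Ee^{\lambda^*|Z|}=\infty$. Because $J$ is sum-free,

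$$\sum_{t\in J}X_t=\sum_{t\in J}Z_t-Z_0-\sum_{s\notin J\cup\{0\}}c_sZ_s,\qquad c_s=\sum_{t\in J}b_{t-s}\in[0,1].$$

Only finitely many $c_s$ are nonzero. Let $m(u)=Ee^{uZ}$. For $|u|<\lambda^*$, Lemma 2.1 gives

$$m(u)^k\,m(-u)\prod_{s\notin J\cup\{0\}}m(-c_su)\le C\,m(u)^k\prod_{j\in J}m(-b_ju)^k.$$

Cancel $m(u)^k$. The product on the right is bounded, because every $b_j<1$. The product on the left is bounded away from zero by Jensen's inequality. Thus $m$ is bounded on $(-\lambda^*,\lambda^*)$. Fatou's lemma gives $Ee^{\lambda^*|Z|}<\infty$, a contradiction. ∎

**Proposition 3.4.** If $\{X_t\}$ is WOD and $Ee^{\lambda|Z|}<\infty$ for every $\lambda>0$, then $a$ is unbordered.

**Proof.** Let $\Lambda(u)=\log Ee^{uZ}$. Apply Lemma 2.1 to $e^{uX_0}e^{vX_\ell}$, where $\ell\ne0$ and $uv\ge0$. Using (3) to justify the infinite products, we obtain

$$\sum_j\big[\Lambda(ua_j+va_{j+\ell})-\Lambda(ua_j)-\Lambda(va_{j+\ell})\big]\le\log g(|\ell|+1).\tag{15}$$

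Suppose that, for some $\ell\geq1$, all the products $a_ja_{j+\ell}$ are nonnegative and one is positive. The function $\Lambda$ is convex and vanishes at zero, so it is superadditive on each half-line. Every bracket in (15) is therefore nonnegative. Keeping a bracket with $a_ja_{j+\ell}>0$ and choosing $u,v$ so that its two arguments are equal, we get

$$Ee^{2uZ}\le C(Ee^{uZ})^2\qquad\text{for all }u>0.\tag{16}$$

Let $0<\varepsilon<1$. By continuity, there is $z$ with $P(Z>z)=\varepsilon$. The Cauchy–Schwarz inequality gives

$$Ee^{uZ}\le e^{uz}+\big(\varepsilon Ee^{2uZ}\big)^{1/2},$$

and $e^{2uz}=o(Ee^{2uZ})$ as $u\to\infty$. Hence $\limsup_{u\to\infty}(Ee^{uZ})^2/Ee^{2uZ}\le\varepsilon$. For small $\varepsilon$, this contradicts (16). ∎

## 4 Classification

**Theorem 4.1. (Classification of filters)** Let $a$ satisfy H1. There is an innovation law satisfying H2 for which the process (1) is WOD if and only if

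(i) $a$ is unbordered, or

(ii) $a$ is peaked and not exceptional.

In either case, the law can be chosen so that $X_0$ has a smooth density whose derivatives of all orders are bounded.

**Proof.** Under (i), apply Proposition 3.1 with a smooth, compactly supported innovation density. Under (ii), apply Proposition 3.2 with $f_Z(z)$ proportional to $(1+z^2)^{r/2}/\cosh z$. The density of $X_0$ is the convolution of a rescaled $f_Z$ with a probability law, so it has the stated smoothness.

Conversely, suppose that the process is WOD and that (ii) fails. An exceptional filter with $|J|=1$ has two nonzero coefficients, of opposite signs, and is unbordered. In every other case, Proposition 3.3 shows that $Z$ has all exponential moments. Proposition 3.4 then gives (i). ∎

Theorem 4.1 thus lists exactly the summable filters for which Assumption A1 of [14] can hold under H2. For several innovation families we can also decide WOD for the given law.

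**Theorem 4.2. (Fixed innovation laws)** Assume H1 and H2.

(i) If $Z$ is bounded, the process is WOD if and only if $a$ is unbordered.

(ii) If $Z$ is Laplace or logistic and $\sum_ja_j\ne0$, the process is WOD if and only if $a$ is peaked.

(iii) If $Z$ is Gaussian, the process is WOD if and only if $\gamma_\ell\le0$ for all $\ell\ge1$.

(iv) If $E|Z|^p=\infty$ for some $p>1$, the process is WOD if and only if $a$ has at most one positive and at most one negative coefficient. Such a filter gives an NOD process for every $Z$.

Part (iii) and the last assertion of (iv) are classical in substance and are included for comparison.

**Proof.** Part (i) combines Propositions 3.1 and 3.4.

In (ii), the filter is not critical, and after an affine change $Z$ satisfies (5) with $r=0$. Apply Propositions 3.2 and 3.3.

In (iii), the left side of (15) equals $uv\gamma_\ell\operatorname{Var}Z$, which proves necessity. Sufficiency follows from the result of [7] quoted in Section 1.

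Necessity in (iv) follows from Lemma 3.1. For sufficiency, we may write $X_t=Z_t-bZ_{t-\ell}$ with $b\ge0$ and $\ell\geq1$. The residue classes modulo $\ell$ are independent, so we may take $\ell=1$. Given $Z_{n-1}$, the events $\{X_t>x_t,\ 1\le t<n\}$ and $\{X_n>x_n\}$ are independent. Their conditional probabilities are respectively nondecreasing and nonincreasing in $Z_{n-1}$. Chebyshev's covariance inequality and induction give the upper orthant inequality with constant one. Lower orthants follow by using $-Z$. ∎

The consistency theorems of [14] assume either that $g(n)$ grows at most polynomially, or that $nh_n^2/\log(ng(n))\to\infty$ for bandwidths $h_n\to0$. Both assumptions imply $\log g(n)=o(n)$. The filters compatible with this condition are easy to identify.

**Theorem 4.3. (Dominating coefficients)** Assume H1 and H2. If $\gamma_\ell>0$ for some $\ell\ge1$, then
$$\liminf_{n\to\infty}n^{-1}\log g(n)>0.$$
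Consequently, a filter admits an innovation law with $\log g(n)=o(n)$ if and only if $\gamma_\ell\le0$ for all $\ell\ge1$.

**Proof.** We may assume WOD. Since $\gamma_\ell>0$, two coefficients have the same sign, and Lemma 3.1 gives $EZ^2<\infty$. Thus $\operatorname{Cov}(X_1,X_{1+\ell})>0$. Hoeffding's formula [17] expresses this covariance as the integral over $(x,y)$ of $p-q$, where

$$p=P(X_1>x,\ X_{1+\ell}>y),\qquad q=P(X_0>x)P(X_0>y).$$

Hence $p>q$ for some $x,y$.

Take $N=\lfloor n/(\ell+1)\rfloor$ disjoint blocks of length $\ell+1$ in $\{1,\dots,n\}$. Let $\zeta_i$ be the indicator of the corresponding translate of the event defining $p$. For $\tau>0$, Jensen's inequality and expansion of the product give

$$(1+\tau)^{pN}\le E\prod_{i=1}^N(1+\tau\zeta_i)\le g(n)(1+\tau q)^N.$$

For small $\tau$ we have $p\log(1+\tau)>\log(1+\tau q)$, which proves the first assertion. If all $\gamma_\ell\le0$, Gaussian innovations give $g\equiv1$. ∎

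## 5 Examples

Call a filter *admissible* if it gives a WOD process for some $Z$ satisfying H2. We use one observation twice. If $a_j=0$ for $j<0$ and the sequence $(\operatorname{sgn}a_j)_{j\ge0}$ is periodic, then $a$ is not admissible. Indeed, it fails to be unbordered at a period, and it is not peaked because every sign that occurs does so infinitely often.

**Case 1 (AR(1) and ARMA(1,1)).** Let $X_t=\varphi X_{t-1}+Z_t+\theta Z_{t-1}$, where $0<|\varphi|<1$ and $\varphi+\theta\ne0$. Then $a_0=1$ and $a_j=(\varphi+\theta)\varphi^{j-1}$ for $j\ge1$.

If $\varphi(\varphi+\theta)>0$, the signs have period two. Otherwise, $a_0a_\ell$ and $a_1a_{\ell+1}$ have opposite signs for every $\ell\ge1$. Hence the filter is admissible exactly when $\varphi(\varphi+\theta)<0$. Taking $\theta=0$ shows that an AR(1) process is never WOD under H2, for either sign of $\varphi$.

**Case 2 (AR(2)).** Consider a causal AR(2) process with nonzero characteristic roots $\rho_1,\rho_2$ in the open unit disc. If the roots are real and $|\rho_1|\ge|\rho_2|$, then
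$$a_j=\rho_1^j\sum_{i=0}^j(\rho_2/\rho_1)^i,$$
and the signs have period two. If the roots are $\rho e^{\pm i\theta}$ with $0<\theta<\pi$, then

$$a_j=\rho^j\,\frac{\sin((j+1)\theta)}{\sin\theta}.$$

For rational $\theta/\pi$, the signs are periodic. For irrational $\theta/\pi$ and each $\ell\geq1$, the function $\sin x\,\sin(x+\ell\theta)$ is negative on a nonempty open set. The multiples of $\theta$ are dense modulo $2\pi$, so the filter is unbordered.

Thus an AR(2) filter is admissible exactly when its roots are complex and $\theta/\pi$ is irrational. In that case every bounded $Z$ satisfying H2 gives a WOD process.

**Case 3 (Differences).** First differences of an i.i.d. sequence are NOD. Differences of order $d\ge2$ are never WOD under H2. Their filters fail to be unbordered at lag two. For $d=2$ the filter is exceptional with $J=\{-1,1\}$, and for $d\ge3$ it is not peaked.

**Case 4 (The role of the lags).** Compare

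$$Z_t-\tfrac13(Z_{t-1}+Z_{t-2}+Z_{t-5})\qquad\text{and}\qquad Z_t-\tfrac13(Z_{t-1}+Z_{t-3}+Z_{t-5}).$$

Both filters are critical. Neither is unbordered, as lags three and two, respectively, show. The first is admissible because $1+1=2$. The second is not, because $\{1,3,5\}$ is sum-free.

## 6 The real data model

The model stated in Section 6 of [14] has the filter $(1,\,0.3075,\,-0.6925)$. For filters of this shape, we can decide WOD for every innovation law satisfying H2.

**Proposition 6.1.** Let $X_t=Z_t+\alpha Z_{t-1}-\beta Z_{t-2}$, where $\alpha>0$ and $0<\beta<1$, and assume H2. The process is WOD if and only if $Z$ is bounded. In that case, $e^{cn}\le g(n)\le e^{Cn}$ for all large $n$.

**Proof.** The sign word $++-$ is unbordered, and $\gamma_1=\alpha(1-\beta)>0$. For bounded $Z$, the assertions follow from Proposition 3.1 and Theorem 4.3.

Conversely, suppose that the process is WOD. The filter is not peaked, so $Z$ has all exponential moments by Proposition 3.3. Put $G(u)=\Lambda'(u)-\Lambda'(-u)$, which is odd and nondecreasing.

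For $u\ge0$, use (15) at $(u,1)$ and at $(-u,-1)$, and bound $\Lambda$ from below by its tangents. Adding the two inequalities gives
$$\sum_ja_{j+\ell}\,G(ua_j)\le C.$$
For $\ell=1$ and $\ell=-1$, this reads

$$\alpha G(u)-\beta G(\alpha u)\le C,\qquad G(\alpha u)-\alpha G(\beta u)\le C.$$

Therefore
$$\alpha G(u)\le\alpha\beta G(\beta u)+C\le\alpha\beta G(u)+C,$$
and $G$ is bounded. As $u\to\infty$, $G(u)$ tends to $\operatorname{ess\,sup}Z-\operatorname{ess\,inf}Z$. Hence $Z$ is bounded. ∎

**Remark 6.1.** The covariance matrix displayed in [14] corresponds instead to the filter $(1,\,0.3075,\,0.6925)$. That filter is neither unbordered nor peaked, so it is not admissible. Under either reading, no innovation law satisfying H2 brings the fitted model within the consistency theorems of [14]. The density estimate itself is still justified, because the model is 2-dependent and the sample splits into three i.i.d. subsamples.

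**Remark 6.2.** Theorem 4.1 decides whether some innovation law gives WOD. A criterion for every pair of filter and law is not obtained here. Filters that are not summable and innovations with infinite mean are also not treated.
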